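# An entropy test for margin distributions of convex classes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** – Koltchinskii's comparison of empirical and true $\gamma$-margins assumes a bound on the random $L_2(P_n)$-entropy of a function class. We determine, for $2/3<\gamma<1$, how far this can be replaced by a bound on the nonrandom $L_2(P)$-entropy when the class is convex and pointwise separable. Let $h$ satisfy a mild regularity condition, and set
$$\mathcal T_\gamma(h):=\limsup_{\lambda\to0}\lambda^\gamma\operatorname{card}\{j\ge0:\ 2^{-j}h(2^{-j})>\lambda\}.$$
The ratios of the two margins are a.s. uniformly bounded for all such classes with $L_2(P)$-entropy $O(h)$ if and only if $\mathcal T_\gamma(h)<\infty$. They tend to 1 for all of them if and only if $\mathcal T_\gamma(h)=0$. No envelope condition is needed, and the counterexamples are uniformly bounded. In particular, for $1<b<3/2$, an $L_2(P)$-entropy of order $u^{-1}\log^{-b}(1/u)$ forces a random entropy of order at most $u^{-2/(2b-1)}$, and this power cannot be improved.

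**RÉSUMÉ.** – Pour $2/3<\gamma<1$, nous caractérisons les majorations régulières de l'entropie dans $L_2(P)$ qui garantissent la comparabilité des $\gamma$-marges empiriques et théoriques sur toute classe convexe ponctuellement séparable.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent observations in $(S,\mathcal A)$ with law $P$, and let $P_n$ be the empirical measure of the first $n$ of them. For a measurable function $f$, write $F_f(\delta):=P\{f\le\delta\}$ and $F_{n,f}(\delta):=P_n\{f\le\delta\}$. Given $\gamma\in(0,1]$, put $\varepsilon_{n,\gamma}(\delta):=n^{-1+\gamma/2}\delta^{-\gamma}$. The true and empirical $\gamma$-margins of $f$ are
$$\delta_n(\gamma;f):=\sup\{\delta>0:F_f(\delta)\le\varepsilon_{n,\gamma}(\delta)\},\qquad \hat\delta_n(\gamma;f):=\sup\{\delta>0:F_{n,f}(\delta)\le\varepsilon_{n,\gamma}(\delta)\}.$$
Koltchinskii and Panchenko [7] introduced such quantities to bound the generalization error of large margin classifiers. We measure their discrepancy over a class $\mathcal F$ by
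$$\Delta_n^+(\gamma):=\sup_{f\in\mathcal F}\frac{\hat\delta_n(\gamma;f)}{\delta_n(\gamma;f)},\qquad \Delta_n^-(\gamma):=\sup_{f\in\mathcal F}\frac{\delta_n(\gamma;f)}{\hat\delta_n(\gamma;f)},\qquad \Delta_n:=\Delta_n^+\vee\Delta_n^-.$$

Denote by $H_Q(\mathcal F;u)$ the $L_2(Q)$-entropy of $\mathcal F$. Suppose that, for some $\beta\in(0,2)$,
$$H_{P_n}(\mathcal F;u)\le D_n^2u^{-\beta}\quad\text{for all }u>0\text{ a.s.},\qquad \sup_n\mathbb ED_n<\infty.\tag{1.1}$$
Under this assumption and a tightness condition, Koltchinskii [6] showed that $\Delta_n(\gamma)$ stays bounded for $\gamma=2\beta/(2+\beta)$ and tends to 1 for larger $\gamma$. He also showed that this threshold is sharp.

Condition (1.1) concerns the random geometry of $\mathcal F$ at every sample size. We ask what remains of these results if only $H_P(\mathcal F;u)$ is controlled.

Without convexity, no power bound on $H_P$ helps. Consider the indicators of unions of $N$ dyadic subintervals of $[0,1)$ of length $2^{-N}$, $N\ge1$. Their entropy is $O(\log^2(1/u))$, yet they cover any sample by sets of arbitrarily small measure. The classes used by voting methods and kernel machines, however, are convex.

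For convex classes, the answer depends on the sequence $2^{-j}H_P(\mathcal F;2^{-j})$. We show that, for $2/3<\gamma<1$, the right condition is that this sequence belong to the weak space $\ell_{\gamma,\infty}$, whose index is the margin exponent itself. Consider, for instance,
$$H_P(\mathcal F;u)=O(h_b(u)),\qquad h_b(u):=\frac1{u\log^b(e/u)}.\tag{1.2}$$
The worst case over convex pointwise separable classes is as follows.

| | critical $\beta$ in (1.1) | critical $\gamma$ |
|---|---|---|
| $b\le1$ | no $\beta<2$ works | no $\gamma\le1$ works |
| $1<b<3/2$ | $2/(2b-1)$ | $1/b$ |
| $b\ge3/2$ | $1$ | $2/3$ |

Thus a power of the logarithm in the nonrandom entropy determines a power of $u$ in the random entropy, and a power of $n$ in the margin bound. Substituting $H_P$ for $H_{P_n}$ in (1.1) would suggest $\gamma=2/3$ throughout the table.

The closest earlier result known to us is due to Steinwart [13]. For balls of reproducing kernel Hilbert spaces, he transferred polynomial entropy bounds with exponent below 2 from $L_2(P)$ to $L_2(P_n)$, in expectation. Dolbeault, Krieg and Ullrich [2] compared sampling numbers of general classes with their Kolmogorov widths in $L_2$. In their critical case the loss is only logarithmic. Passing through widths does not solve our problem: (1.2) gives widths of order $k^{-1/2}\log^{-b}k$, and an ellipsoid with these widths has entropy exponent 2.

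Giné and Koltchinskii [4] simplified some proofs of [6], again under conditions on the random entropy. Recent margin bounds for voting classifiers [5,8] use the VC-dimension or the cardinality of the base class. Bartl and Mendelson [1] obtained rates governed by the $L_2(P)$ geometry of a convex class. Their result concerns a specially designed regression procedure under $L_4$–$L_2$ norm equivalence.

Our upper bounds rest on a result about Hilbert–Schmidt images of convex bodies (Theorem 4). Its starting point is Pisier's theorem on regular ellipsoids [10,11]. Used directly, that theorem loses a power of the logarithm of the dimension, which would change the exponents in the table. We remove this loss by averaging independent Gaussian maximizers, in the spirit of Maurey's empirical method.

## 2. Main results

Entropies are logarithms of covering numbers by closed balls with arbitrary centers. Requiring the centers to lie in the set changes radii by a factor of at most 2. A class is *pointwise separable* if it has a countable subclass of which every member is a pointwise sequential limit.

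For $h:(0,1]\to(0,\infty)$, let $\mathfrak C(h)$ be the family of all pairs $(\mathcal F,P)$, on arbitrary measurable spaces, such that $\mathcal F$ is a convex, pointwise separable class of square integrable functions and
$$H_P(\mathcal F;u)=O(h(u))\quad\text{as }u\to0.$$
Define
$$\tau_j:=2^{-j}h(2^{-j}),\qquad \mathcal T_\gamma(h):=\limsup_{\lambda\to0}\lambda^\gamma\operatorname{card}\{j\ge0:\tau_j>\lambda\}.$$
Call $h$ *admissible* if, near 0, the function $u^{1/2}h(u)$ is nonincreasing and $u^{3/2}h(u)$ is nondecreasing. Every $h_b$ is admissible. Admissibility is used only in the counterexamples.

We use the following known result, contained in Theorem 2 and Corollary 3 of [6].

**THEOREM 1** (Koltchinskii). – *Let $\beta\in(0,2)$ and $\gamma=2\beta/(2+\beta)$. Suppose that $\sup_{f\in\mathcal F}P\{f\ge t\}\to0$ as $t\to\infty$.*

(a) *Under* (1.1), *$\limsup_n\Delta_n(\gamma)<\infty$ a.s., and $\Delta_n(\gamma')\to1$ a.s. for each $\gamma'\in(\gamma,1]$.*

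(b) *Suppose that $\int_0^xH_{P_n}^{1/2}(\mathcal F;u)\,du\le D_n\psi(x)$ for all $x>0$ a.s., where $\sup_n\mathbb ED_n<\infty$. Let $\psi$ be nondecreasing and strictly concave, with $\psi(0)=0$, $\psi(x)=o(x)$ at infinity, and $\psi(x)\ge2\sqrt2\,x\sqrt{\log(e/x)}$ on $(0,1]$. If $\psi(x)=o(x^{1-\beta/2})$ as $x\to0$, then $\Delta_n(\gamma)\to1$ a.s.*

Our main result is the following test.

**THEOREM 2.** – *Let $2/3<\gamma<1$ and $\beta=2\gamma/(2-\gamma)$, and let $h$ be admissible. The following are equivalent:*

(a) *$\mathcal T_\gamma(h)<\infty$;*

(b) *every pair in $\mathfrak C(h)$ satisfies* (1.1);

(c) *for every pair in $\mathfrak C(h)$, $\limsup_n\Delta_n(\gamma)<\infty$ a.s.*

*If they fail, there is a pair in $\mathfrak C(h)$, with $\mathcal F$ symmetric and uniformly bounded, such that*
$$\limsup_n\Delta_n^+(\gamma)=\limsup_n\Delta_n^-(\gamma)=\infty\quad\text{a.s.}\tag{2.1}$$
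*Moreover, $\Delta_n(\gamma)\to1$ a.s. for every pair in $\mathfrak C(h)$ if and only if $\mathcal T_\gamma(h)=0$.*

On the logarithmic scale we can treat all values of $\gamma$.

**COROLLARY 1.** – *Let $b>0$ and $\gamma\in(0,1]$.*

(i) *If $\gamma\ge2/3$ and $b\gamma>1$, then $\Delta_n(\gamma)\to1$ a.s. for every pair in $\mathfrak C(h_b)$.*

(ii) *If $2/3<\gamma<1$ and $b\gamma=1$, then $\Delta_n(\gamma)$ is a.s. bounded for every pair in $\mathfrak C(h_b)$. For some pair it does not tend to 1, even in probability.*

(iii) *In all other cases,* (2.1) *holds for some pair in $\mathfrak C(h_b)$ with $\mathcal F$ symmetric and uniformly bounded.*

*Remark.* – Case (iii) includes $(\gamma,b)=(2/3,3/2)$ and $(\gamma,b)=(1,1)$, where $\mathcal T_\gamma(h_b)$ is finite. So Theorem 2 does not extend to either endpoint. We do not obtain a test for general $h$ outside the range $2/3<\gamma<1$.

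The positive statements follow from a bound on the random entropy whose leading term is nonrandom.

**THEOREM 3.** – *Let $(\mathcal F,P)\in\mathfrak C(h)$, and assume one of the following:*

(i) *$2/3<\gamma<1$, $\beta=2\gamma/(2-\gamma)$ and $\mathcal T_\gamma(h)<\infty$;*

(ii) *$\beta=1$ and $h=h_b$ with $b>3/2$.*

*Then there are a bounded nonrandom function $\theta\ge0$ and random variables $\xi_n\ge0$ with $\sup_n\mathbb E\xi_n<\infty$ such that, a.s.,*
$$u^\beta H_{P_n}(\mathcal F;u)\le\theta(u)+\xi_n(u\wedge1)^{1/4},\qquad u>0.\tag{2.2}$$
*In case* (ii), *and in case* (i) *with $\mathcal T_\gamma(h)=0$, one can take $\theta(u)\to0$ as $u\to0$.*

To state the underlying geometric result we need some Euclidean notation. Let $B$ be the unit ball, $H(K;u)$ the entropy of a set $K$, and $\pi_E$ the orthogonal projection onto $E$. Let $w(R):=\mathbb E\sup_{x\in R}\langle g,x\rangle$, where $g$ is a standard Gaussian vector.

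**THEOREM 4.** – *Let $0<\epsilon<1/4$, and let $K$ be a symmetric convex body in $\mathbb R^M$ with $H(K;\rho)\le M$. There is a subspace $E$ with $\dim E\ge M/16$ and the following property. For every linear map $A:E\to\mathbb R^n$ and every integer $k\ge0$,*
$$A\pi_EK\subset G+\Lambda+R,$$
*where $G$ is a subspace with $\dim G\le k$, $\operatorname{card}\Lambda\le e^k$, and*
$$w(R)\le C_\epsilon\,\rho\sqrt M\,\|A\|_{HS}\,\frac{\big((k+1)\wedge\log(eM)\big)^\epsilon}{\sqrt{k+1}}.\tag{2.3}$$

## 3. Proofs of the main results

The letter $C$ denotes constants that may change from line to line. They never depend on the sample size or on dimensions. We use four standard Gaussian facts (see [9,11]):

- $w(AR)\le\|A\|w(R)$;
- Sudakov's bound $H(R;u)\le C(w(R)/u)^2$;
- Dudley's entropy bound;
- the equivalence of the first and second moments of a Gaussian seminorm.

*Proof of Theorem 2.* – Each class under consideration is bounded in $L_2(P)$, so the tightness condition of Theorem 1 holds. Theorem 3 gives (a) ⇒ (b), with $D_n^2=\sup\theta+\xi_n$. Theorem 1(a) gives (b) ⇒ (c).

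Suppose that (2.2) holds with $\beta\in[1,2)$ and $\theta(u)\to0$. The function
$$\varphi(u):=\sup_{v\ge u}\theta(v)^{1/2}v^{-\beta/2}$$
is nonincreasing, is at most $Cu^{-\beta/2}$, and is $o(u^{-\beta/2})$ at 0. For large $C_0$, Theorem 1(b) therefore applies with
$$\psi(x):=\int_0^x\varphi(u)\,du+C_0x^{9/8-\beta/2},\qquad D_n:=C(1+\xi_n^{1/2}).$$
This proves convergence to 1 when $\mathcal T_\gamma(h)=0$. The converse statements and (2.1) are Proposition 2(a),(b) below. □

*Proof of Corollary 1.* – For $h_b$ we have $\operatorname{card}\{j:\tau_j>\lambda\}\sim\lambda^{-1/b}/\log2$. Thus $\mathcal T_\gamma(h_b)$ is zero if $b\gamma>1$, finite and positive if $b\gamma=1$, and infinite if $b\gamma<1$.

For $2/3<\gamma<1$, parts (i) and (ii) follow from Theorem 2 and Proposition 2(b). For $\gamma=2/3$, part (i) follows from Theorem 3(ii) and the argument just given. For $\gamma=1$, choose $\gamma_0\in(\frac23\vee\frac1b,1)$ and apply Theorems 3(i) and 1(a) with $\gamma_0$.

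Part (iii) consists of the cases $b\gamma<1$, $(\gamma,b)=(2/3,3/2)$, $\gamma<2/3$, and $(\gamma,b)=(1,1)$. They are covered by Proposition 2(a),(c),(d) and Proposition 3, respectively. □

*Proof of Theorem 3.* – Let $\{f_1,f_2,\dots\}$ be pointwise dense in $\mathcal F$, and put
$$K=K_N:=\operatorname{conv}\{f_i-f_j:i,j\le N\}\subset\mathcal F-\mathcal F.$$
Then $H_P(K;2u)\le2H_P(\mathcal F;u)$. All estimates below are uniform in $N$.

Regard $K$ as a body in its linear span $\mathcal L_1\subset L_2(P)$. The $P$-null functions in the span of $f_1,\dots,f_N$ form a finite-dimensional space, so a.s. they all vanish on the sample. Hence
$$Af:=n^{-1/2}(f(X_1),\dots,f(X_n))$$
is a.s. a well defined linear map on $\mathcal L_1$. Set $V=V_N:=AK$. We fix $\epsilon\in(0,1/4)$, to be specified in Step 3.

*Step 1. Decomposition.* Given $\mathcal L_i\ne\{0\}$, let
$$M_i:=\dim\mathcal L_i,\qquad \rho_i:=\min\{u:H(K;u)\le M_i\},\qquad t_i:=M_i\rho_i.$$
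Projections do not increase entropy. So Theorem 4 applies to $\pi_{\mathcal L_i}K$ with $\rho=\rho_i$ and yields a subspace $E_i\subset\mathcal L_i$. Put $\mathcal L_{i+1}:=\mathcal L_i\ominus E_i$. The process terminates, and
$$M_{i+1}\le\tfrac{15}{16}M_i,\qquad K\subset\sum_i\pi_{E_i}K.$$

If $t_i>\lambda$, then $H_P(\mathcal F;\lambda/(2M_i))>M_i/2$. The integer $j$ with $\lambda/(4M_i)<2^{-j}\le\lambda/(2M_i)$ then satisfies $2^{-j}H_P(\mathcal F;2^{-j})>\lambda/8$. Since $(16/15)^{11}>2$, each $j$ arises from at most 11 indices $i$. Therefore
$$\operatorname{card}\{i:t_i>\lambda\}\le\nu(\lambda):=11\operatorname{card}\{j\in\mathbb Z:2^{-j}H_P(\mathcal F;2^{-j})>\lambda/8\}.\tag{3.1}$$
In both cases of the theorem, $\nu$ vanishes for large $\lambda$ and is integrable at 0. Hence $\sum_it_i\le C$.

*Step 2. A single scale.* For integers $k_i\ge0$, define
$$c_i:=t_i\frac{((k_i+1)\wedge\log(eM_i))^\epsilon}{\sqrt{k_i+1}}\,I_{\{k_i<M_i\}},\qquad c:=\sum_ic_i,$$
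and let
$$\kappa(u):=\min_{(k_i)}\Big\{\sum_ik_i+(c/u)^2\Big\}.$$
Fix $u$ and a minimizing sequence $(k_i)$. Let $\Phi_i$ be the sum of the squares of the functions in an orthonormal basis of $E_i$, and put
$$W:=\frac c{u^2}\sum_i\frac{c_i\Phi_i}{M_i},\qquad U(u):=\sum_{l=1}^n\Big(\frac{W(X_l)}n\wedge1\Big).$$
Since $P\Phi_i\le M_i$, we have $PW\le\kappa(u)$. The summands of $U(u)$ are independent and lie in $[0,1]$, so its mean and variance are at most $\kappa(u)$. Thus
$$\mathbb E\big(U(u)-\kappa(u)\big)_+\le\kappa(u)\wedge\sqrt{\kappa(u)}.\tag{3.2}$$

Let $\mathcal I:=\{l:W(X_l)>n\}$, so that $\operatorname{card}\mathcal I\le U(u)$. Let $A'$ be $A$ with the coordinates in $\mathcal I$ replaced by zeros. If $k_i<M_i$, apply (2.3) to $A'|_{E_i}$ and $k_i$. If $k_i\ge M_i$, use $\dim A'E_i\le k_i$ instead. Add the resulting inclusions and the coordinate space $\mathbb R^{\mathcal I}$. This gives $V\subset G+\Lambda+R$ with
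$$\dim G\le U(u)+\sum_ik_i,\qquad \log\operatorname{card}\Lambda\le\sum_ik_i.$$
By the Cauchy–Schwarz inequality,
$$w(R)^2\le C\Big(\sum_i\frac{c_i\|A'|_{E_i}\|_{HS}}{\sqrt{M_i}}\Big)^2\le Cc\sum_i\frac{c_i\|A'|_{E_i}\|_{HS}^2}{M_i}=\frac{Cu^2}n\sum_{l\notin\mathcal I}W(X_l)\le Cu^2U(u).$$

By Sudakov's bound, $\pi_{G^\perp}V$ is covered by $\exp\{\sum_ik_i+CU(u)\}$ balls of radius $u/2$. The projection onto $G$ of a ball of radius $2u$ is covered by $9^{\dim G}$ balls of radius $u/2$. Consequently,
$$H(V;u)\le H(V;2u)+C\big(\kappa(u)+U(u)\big).\tag{3.3}$$

*Step 3. Choice of the $k_i$.* Taking all $k_i=0$ gives $\kappa(u)\le Cu^{-2}$. We claim that also
$$\kappa(u)\le\theta_0(u)u^{-\beta},\tag{3.4}$$
where $\theta_0$ is bounded, does not depend on $N$, and tends to 0 at 0 in the cases where this is asserted of $\theta$. Only $u\le1$ needs attention.

In case (i), choose $\epsilon$ so that $\sigma:=(3/2-\epsilon)^{-1}<\gamma$. Put
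$$\lambda:=u^{2/(2-\gamma)},\qquad x_i:=t_i/\lambda,\qquad k_i:=\lfloor x_i^\sigma\rfloor.$$
Since $\sigma(1/2-\epsilon)=1-\sigma$, both $k_i$ and $c_i/\lambda$ are at most $x_i\wedge x_i^\sigma$. By (3.1),
$$\sum_i(x_i\wedge x_i^\sigma)\le\int_0^\infty\nu(\lambda x)(1\wedge x^{\sigma-1})\,dx=:\lambda^{-\gamma}\theta_1(\lambda).$$
The function $\lambda^\gamma\nu(\lambda)$ is bounded, and $x^{-\gamma}(1\wedge x^{\sigma-1})$ is integrable because $\sigma<\gamma<1$. So $\theta_1$ is bounded. If $\mathcal T_\gamma(h)=0$, then $\theta_1(\lambda)\to0$ by dominated convergence. Since $u^2=\lambda^{2-\gamma}$ and $\lambda^{-\gamma}=u^{-\beta}$, we obtain
$$\kappa(u)\le\big(\theta_1(\lambda)+\theta_1(\lambda)^2\big)u^{-\beta}.$$

In case (ii), the entropy assumption gives $t_i\le C\log^{-b}(eM_i)$. Choose $\epsilon<b-3/2$ and put $t_i':=t_i\log^\epsilon(eM_i)$. The $M_i$ are lacunary, so
$$\sum_{i:M_i>M}(t_i')^{2/3}\le\theta_2(M):=C\big(\log(eM)\big)^{1-2(b-\epsilon)/3},\qquad M\ge1,$$
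and $\theta_2(M)\to0$ as $M\to\infty$. Take $M=u^{-1/2}$. Set $k_i=M_i$ if $M_i\le M$, and $k_i=\lfloor(t_i')^{2/3}/u\rfloor$ otherwise. Then
$$\sum_ik_i\le16M+\theta_2(M)/u,\qquad c\le u^{1/2}\theta_2(M).$$
This proves (3.4) with $\beta=1$.

*Step 4. Summation.* Let $u$ and $v$ range over the integer powers of 2. Put $m(v):=v^\beta(v\wedge1)^{-1/4}$, an increasing function. Since $H(V;u)=0$ for large $u$, iterating (3.3) gives
$$H(V_N;u)\le C\sum_{v\ge u}\theta_0(v)v^{-\beta}+\frac{\zeta_N}{m(u)},\qquad \zeta_N:=C\sum_vm(v)\big(U(v)-\kappa(v)\big)_+.\tag{3.5}$$
By (3.2) and Step 3,
$$\mathbb E\zeta_N\le C\sum_{v\le1}v^{\beta/2-1/4}+C\sum_{v>1}v^{\beta-2}\le C.$$
Replace $\zeta_N$ by the least nonnegative number for which the inequality in (3.5) holds for all dyadic $u$. These numbers increase with $N$, so their limit has expectation at most $C$.

Any finite subset of $\mathcal F$ with $L_2(P_n)$-distances greater than $2u$ can be approximated by such a subset of some $\{f_1,\dots,f_N\}$. Hence
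$$H_{P_n}(\mathcal F;2u)\le\sup_NH(V_N;u).$$
Finally, $u^\beta\sum_{v\ge u}\theta_0(v)v^{-\beta}=\sum_{l\ge0}2^{-l\beta}\theta_0(2^lu)$ is bounded, and tends to 0 with $u$ if $\theta_0$ does. Monotonicity of the entropy in $u$ now gives (2.2). □

The proof of Theorem 4 requires two lemmas. The first uses the following form of Pisier's theorem ([10]; see also [11, Chapter 7]).

*For every symmetric convex body $K\subset\mathbb R^m$ and every $p\in[1,2)$, there is an ellipsoid $\mathcal E$ such that, with $c_p:=C/(2-p)$ and $C$ absolute,*
$$N(K,tc_p\mathcal E)\vee N(\mathcal E,tc_pK)\le\exp(mt^{-p}),\qquad t\ge1.\tag{3.6}$$
Here $N(K,L)$ is the least number of translates of $L$ that cover $K$.

**LEMMA 1.** – *Let $M/4\le m\le M$, and let $K\subset\mathbb R^m$ be a symmetric convex body with $H(K;1)\le M$.*

(i) *There is a subspace $E$ with $\dim E\ge m/2$ and $\pi_EK\subset C\sqrt MB$.*

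(ii) *For each $p\in[1,2)$ there is a subspace $E$ with $\dim E\ge m/2$ and*
$$H(\pi_EK;u)\le C(2-p)^{-4}Mu^{-p},\qquad u>0.$$

*Proof.* – (i) This is a classical volume argument. Let $d=\lfloor m/2\rfloor+1$. Choose $x_1,\dots,x_d\in K$ successively, each as far as possible from the span of its predecessors. These distances are nonincreasing. If $s$ is the last one, then $\pi_EK\subset sB$ for $E=\{x_1,\dots,x_{d-1}\}^\perp$.

The set $\operatorname{conv}\{\pm x_i\}$ has $d$-dimensional volume at least $(2s)^d/d!$ and is covered by $e^M$ unit balls. As $d\ge M/8$, it follows that $s\le C\sqrt d$.

(ii) By (3.6) with $t=1$, the ellipsoid $\mathcal E$ is covered by $e^{2M}$ balls of radius $c_p$. Let $s_1\ge\dots\ge s_m$ be its semiaxes, and let $d=\lceil m/2\rceil$. Comparing volumes in the span of the first $d$ axes gives $s_d\le e^{16}c_p$.

Let $E$ be spanned by the axes $d,\dots,m$, and put $s:=e^{16}c_p^2$. For $u\ge s$, (3.6) gives $H(\pi_EK;u)\le m(s/u)^p$. For $u<s$,
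$$H(\pi_EK;u)\le m+m\log(3s/u)\le Cm(s/u)^p.\qquad\square$$

The second lemma is the main step. It shows that a bound on local Gaussian widths improves on all subspaces of one large subspace.

**LEMMA 2.** – *Let $\eta\in(0,1/2)$, and let $L$ be a compact symmetric convex set in a Euclidean space such that*
$$w(L\cap sB)\le C_0\sqrt M\,s^\eta,\qquad s>0.\tag{3.7}$$
*There is a subspace $E$ of codimension at most $M/16$ such that, for all nonzero subspaces $F\subset E$ and all $r\ge1$,*
$$w\Big(\pi_F\big(L\cap r\sqrt{M/\dim F}\,B\big)\Big)\le C(C_0,\eta)\sqrt M\,r^{2\eta}.\tag{3.8}$$

*Proof.* – Let $Z$ be a random element of $L$, possibly depending on $g$, with $\mathbb E|Z|^2\le s^2$. By convexity,
$$\langle g,Z\rangle\le(1+|Z|/s)\sup_{x\in L\cap sB}\langle g,x\rangle.$$
The Cauchy–Schwarz inequality and (3.7) give
$$\mathbb E\langle g,Z\rangle\le C_1\sqrt M\,s^\eta.\tag{3.9}$$

Put $C_2:=32^{\eta/2}C_1$. For $r\in\{1,2,4,\dots\}$, call a nonzero subspace $F$ *$r$-large* if the left side of (3.8) exceeds $C_2\sqrt Mr^{2\eta}$. Take a maximal family of mutually orthogonal $r$-large subspaces $F_i$. Let $d_i:=\dim F_i$ and $d:=\sum_id_i$, and suppose that $d>0$.

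Let $Z_i$ be the point of least norm among the maximizers of $\langle\pi_{F_i}g,\cdot\rangle$ on $L\cap r\sqrt{M/d_i}\,B$. It is an odd measurable function of $\pi_{F_i}g$. Thus the $Z_i$ are independent and centered, and $Z_i$ is independent of $g-\pi_{F_i}g$. It follows that $Z:=\sum_i(d_i/d)Z_i$, which belongs to $L$, satisfies
$$\mathbb E\langle g,Z\rangle>C_2\sqrt M\,r^{2\eta},\qquad \mathbb E|Z|^2\le\sum_i\frac{d_i^2}{d^2}\cdot\frac{r^2M}{d_i}=\frac{r^2M}d.$$
Comparison with (3.9) yields $d\le M/(32r^2)$.

Summing over dyadic $r$, we see that all the families together span at most $M/16$ dimensions. Let $E$ be the orthogonal complement of this span. By maximality, $E$ contains no $r$-large subspace for any dyadic $r$. Rounding $r$ up to a power of 2 completes the proof. □

*Proof of Theorem 4.* – By scaling, assume that $\rho=1$. Put $\eta:=\epsilon/4$ and $\ell:=\log(eM)$. Apply successively Lemma 1(ii) with $p=2-2\eta$, Lemma 1(ii) with $p=2-1/\ell$, and Lemma 1(i). We obtain $L=\pi_{E_0}K$ with $\dim E_0\ge M/8$ and
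$$L\subset C\sqrt MB,\qquad H(L;u)\le C_\epsilon Mu^{-2+2\eta},\qquad H(L;u)\le C\ell^4Mu^{-2}.\tag{3.10}$$
For the last bound we used that $u^{1/\ell}\le C$ when $u\le C\sqrt M$, and that the entropy vanishes for larger $u$.

The second bound and Dudley's inequality give (3.7). Let $E\subset E_0$ be given by Lemma 2. Then $\dim E\ge M/16$ and $\pi_EK=\pi_EL$.

Fix $k\ge0$ and put $r_k:=\sqrt{k+1}\wedge\ell^2$. By the first and third bounds in (3.10), $L$ is covered by at most $e^k$ balls of radius $s:=Cr_k\sqrt{M/(k+1)}$. Choosing a point of $L$ in each ball, we get
$$L\subset\Lambda_0+2(L\cap sB),\qquad \operatorname{card}\Lambda_0\le e^k.$$

Order an orthonormal basis of right singular vectors of $A$ by decreasing singular values. Let $G$ be the image of the span of the first $k$ of them. For $l\ge0$, let $F_l$ be the span of those with indices in $[2^l(k+1),2^{l+1}(k+1))$. Then
$$\dim F_l\le2^l(k+1),\qquad \|A|_{F_l}\|\le\frac{\|A\|_{HS}}{\sqrt{2^l(k+1)}}.$$
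The required inclusion holds with $\Lambda:=A\pi_E\Lambda_0$ and $R:=2\sum_lA\pi_{F_l}(L\cap sB)$. Apply (3.8) to each nonzero $F_l$ with $r=Cr_k2^{l/2}$. This gives
$$w(R)\le C_\epsilon\frac{\sqrt M\,\|A\|_{HS}}{\sqrt{k+1}}\,r_k^{2\eta}\sum_{l\ge0}2^{-l(1/2-\eta)}.$$
Since $r_k\le((k+1)\wedge\ell)^2$ and $4\eta=\epsilon$, (2.3) follows. □

## 4. Applications to learning problems and examples

Let $(X,Y)$ take values in $S\times\{-1,1\}$, and let $\Pi$ be the law of $X$. The margins of a classifier $f$ are those of the function $(x,y)\mapsto yf(x)$. This transformation preserves convexity and $L_2$-distances, so the entropy test does not involve the labels.

**COROLLARY 2.** – *Let $2/3<\gamma<1$, and let $h$ be admissible. The bound*
$$\limsup_n\sup_{f\in\mathcal F}\ n^{1-\gamma/2}\hat\delta_n(\gamma;f)^\gamma\,\mathbb P\{Yf(X)\le0\}<\infty\quad\text{a.s.}$$
*holds for all laws of $(X,Y)$ and all $\mathcal F$ with $(\mathcal F,\Pi)\in\mathfrak C(h)$ if and only if $\mathcal T_\gamma(h)<\infty$.*

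*Proof.* – By the definition of the true margin,
$$\mathbb P\{Yf(X)\le0\}\le\varepsilon_{n,\gamma}(\delta_n(\gamma;f))\le\Delta_n^+(\gamma)^\gamma\,\varepsilon_{n,\gamma}(\hat\delta_n(\gamma;f)).$$
So sufficiency follows from Theorem 2. For necessity, take $Y\equiv1$ in Proposition 2(a) below. □

We turn to the examples. Durst and Dudley [3] studied the class of all subsets of a countable probability space. The idea here is to split each atom of such a space into many equally likely points, and to bound the $\ell_1$-norm of a function on each resulting block. This greatly reduces the $L_2(P)$-entropy. A sample that visits each block only a few times can still be fitted.

Let $h$ be admissible. Fix $j_0$ so that the monotonicity conditions and $h\ge1$ hold on $(0,2^{-j_0}]$, and put $M_j:=\lceil h(2^{-j})\rceil$. For each $j$ in some set of integers $j\ge j_0$, suppose we are given:

- a set $S_j$ of probability $w_j$, divided into $M_j$ cells of equal probability;
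- a number $a_j>0$ with $a_j\sqrt{w_j}\le\tau_j$.

Let $\mathcal G_j$ consist of the linear combinations of the indicators of these cells whose coefficients have $\ell_1$-norm at most $a_j$. Let $\mathcal G$ be the class of all finite sums $\sum_jg_j$ with $g_j\in\mathcal G_j$.

**LEMMA 3.** – *$H_P(\mathcal G;u)=O(h(u))$ as $u\to0$.*

*Proof.* – Let $B_1^M$ be the unit ball of $\ell_1^M$. In $L_2(P)$, the class $\mathcal G_j$ is isometric to a subset of $2^{-j}\sqrt{M_j}B_1^{M_j}$. By Schütt's estimates [12],
$$H(\sqrt MB_1^M;t)\le\begin{cases}CMt^{-2}\log(2t),&t\ge1,\\ CM\log(2/t),&t\le1.\end{cases}$$
Fix $l\ge j_0$, and cover $\mathcal G_j$ by balls of radius $2^{-l-|j-l|/8}$. By admissibility, for $s\ge0$ the corresponding entropy is at most
$$Ch(2^{-l})(s+1)2^{3s/2-7s/4}\quad\text{if }j=l+s,\qquad Ch(2^{-l})(s+1)2^{-s/2}\quad\text{if }j=l-s.$$
Both bounds are summable in $s$. In particular, one ball centered at 0 suffices for all large $j$. Adding the covers gives $H_P(\mathcal G;C2^{-l})\le Ch(2^{-l})$, and admissibility finishes the proof. □

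The classes below are countable unions of subsets of finite-dimensional spaces of bounded functions, so they are pointwise separable. Define
$$\Gamma_n(\gamma):=\Delta_n^+(\gamma)\wedge\Delta_n^-(\gamma)\wedge\sup_{f\in\mathcal F}\frac{F_f(0)}{\varepsilon_{n,\gamma}(\hat\delta_n(\gamma;f))}.$$

**PROPOSITION 1.** – *Let $\gamma\in(0,1]$, and let $h$ be admissible. Let $J_m$, $m\ge1$, be disjoint finite sets of integers $j\ge j_0$, and let $\lambda_m>0$, $q_m\ge16$ and $k_j\ge1$ be real numbers. Put $K_m:=\sum_{j\in J_m}k_j$ and $\bar k_m:=\max_{j\in J_m}k_j$. Suppose that*
$$\lambda_mk_j^{3/2}\le\tau_j,\quad q_mk_j\le M_j\quad(j\in J_m),\qquad \lambda_m^\gamma K_m\ge q_m^3,\qquad \lambda_m^2\bar k_m^2K_m\to0.\tag{4.1}$$
*Then there are a pair in $\mathfrak C(h)$, with $\mathcal F$ symmetric and uniformly bounded, and integers $n_m\to\infty$ such that, for infinitely many $m$,*
$$\mathbb P\{\Gamma_{n_m}(\gamma)\ge q_m/8\}\ge1-3/q_m.$$

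*Proof.* – Put $n_m:=\lfloor(\lambda_m\bar k_m)^{-2}\rfloor$. By the last condition in (4.1), we may pass to a subsequence and assume that $\lambda_m\le1$ and $K_m/n_m\le4^{-m}$.

For $j\in J_m$, let $S_j$ consist of $M_j$ equally likely points, and set
$$w_j:=k_j/n_m,\qquad a_j:=\lambda_m\sqrt{n_m}\,k_j\le1.$$
Then $a_j\sqrt{w_j}=\lambda_mk_j^{3/2}\le\tau_j$. Take the $S_j$ disjoint, and put the remaining probability on one extra point. Let $T_m:=\bigcup_{j\in J_m}S_j$, and define
$$\mathcal F:=\mathcal G+\Big\{c_0+\sum_{m\ge1}c_mI_{T_m}:\ |c_m|\le1\text{ for }m\ge0,\ \text{finitely many }c_m\ne0\Big\}.$$
This class is convex, symmetric and bounded by 3. Since $P(T_m)\le4^{-m}$, the second summand has entropy $O(\log^2(1/u))=O(h(u))$. By Lemma 3, $(\mathcal F,P)\in\mathfrak C(h)$.

Fix $m$ and drop it from the notation. Let $N_j$ be the number of the first $n$ observations that fall in $S_j$. Let $\Sigma$ be the set of observed points in those blocks $j\in J$ for which $N_j\le q^2k_j$. With $\delta:=\lambda\sqrt n/q^2\le1$, we have $\delta I_\Sigma\in\mathcal G$.

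Chebyshev's inequality gives $K/2\le\sum_{j\in J}N_j\le2K$ with probability at least $1-4/K\ge1-1/q$. Also,
$$\mathbb E\sum_{j\in J}N_jI_{\{N_j>q^2k_j\}}\le\sum_{j\in J}\frac{k_j+k_j^2}{q^2k_j}\le\frac{2K}{q^2}.$$
So $nP_n(T\setminus\Sigma)\le K/q$ with probability at least $1-2/q$. Each point of $T$ has mass at most $1/(nq)$, and $nP(T)=K$. Hence, with probability at least $1-3/q$,
$$nP(\Sigma)\le\frac{2K}q,\quad nP_n(\Sigma)\ge\frac K4,\quad nP(T\setminus\Sigma)\ge\frac K2,\quad nP_n(T\setminus\Sigma)\le\frac Kq.\tag{4.2}$$

Define $x_1$ and $x_2$ by $n\varepsilon_{n,\gamma}(x_1)=K/4$ and $n\varepsilon_{n,\gamma}(x_2)=2K/q$. Then $x_2/x_1=(q/8)^{1/\gamma}\ge q/8$. Moreover $x_2<\delta$, because
$$n\varepsilon_{n,\gamma}(\delta)=(q^2/\lambda)^\gamma\le K/q.$$
Consider a function $f=\delta(1-I_A)$, where $A$ is a set. If $nP(A)\le2K/q$, then $\delta_n(\gamma;f)\ge x_2$. If $nP(A)\ge K/4$, then $\delta_n(\gamma;f)\le x_1$. The same implications hold for $P_n$ and $\hat\delta_n$.

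Both $A=\Sigma$ and $A=T\setminus\Sigma$ give functions in $\mathcal F$. By (4.2), the first shows that $\Delta_n^-(\gamma)\ge q/8$, and the second that $\Delta_n^+(\gamma)\ge q/8$. The second also satisfies $F_f(0)\ge K/(2n)$ and $\varepsilon_{n,\gamma}(\hat\delta_n(\gamma;f))\le2K/(qn)$. Thus $\Gamma_n(\gamma)\ge q/8$. □

**PROPOSITION 2.** – *Let $\gamma\in(0,1]$, and let $h$ be admissible. In each of the following cases, the stated conclusion holds for some pair in $\mathfrak C(h)$ with $\mathcal F$ symmetric and uniformly bounded.*

(a) *If $\mathcal T_\gamma(h)=\infty$, then $\limsup_n\Gamma_n(\gamma)=\infty$ a.s.*

(b) *If $\mathcal T_\gamma(h)>0$, then $\mathbb P\{\Gamma_n(\gamma)\ge2\}\ge13/16$ for infinitely many $n$.*

(c) *If $\gamma=2/3$ and $h=h_{3/2}$, the conclusion of* (a) *holds.*

(d) *If $\gamma<2/3$ and $h=h_b$ with $b>0$, the conclusion of* (a) *holds.*

*Proof.* – In (a), (c) and (d) we verify (4.1) with $q_m=m+15$. This suffices, because events whose probabilities tend to 1 occur infinitely often a.s.

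(a) There are arbitrarily small $\lambda_m$ for which at least $4q_m^3\lambda_m^{-\gamma}$ indices satisfy $\tau_j>\lambda_m$. Discard the indices used earlier, those below $j_0$, and those with $M_j<q_m$. These form a finite set that does not depend on $\lambda_m$. For small enough $\lambda_m$, we can therefore choose $J_m$ of cardinality $K_m=\lceil q_m^3\lambda_m^{-\gamma}\rceil$ among the remaining indices, with $\lambda_m^2K_m\le1/m$. Take $k_j=1$.

(b) Multiplying $h$ by $a>0$ leaves $\mathfrak C(h)$ unchanged and multiplies $\mathcal T_\gamma(h)$ by $a^\gamma$. So we may assume that $\mathcal T_\gamma(h)>4\cdot16^3$. Now repeat (a) with $q_m=16$.

(c) Here $\tau_j\ge j^{-3/2}$ for $j\ge4$. For a large integer $N$, take
$$J=\{j:N<j\le N^2\},\qquad k_j=N^2/j,\qquad \lambda=N^{-3}.$$
Then $\lambda k_j^{3/2}=j^{-3/2}$ and $K\sim N^2\log N$. As $N\to\infty$,
$$\lambda^{2/3}K\to\infty,\qquad \lambda^2\bar k^2K\to0,\qquad \max_{j\in J}k_j/M_j\to0.$$
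Let $N=N_m$ grow sufficiently fast.

(d) Take $J=\{j\}$, $k_j=2^{j/2}$ and $\lambda=\tau_jk_j^{-3/2}$. As $j\to\infty$,
$$\lambda^\gamma K=\tau_j^\gamma k_j^{1-3\gamma/2}\to\infty,\qquad \lambda^2\bar k^2K=\tau_j^2\to0,\qquad k_j/M_j\to0.$$
Let $j=j_m$ grow sufficiently fast. □

Our last example uses overlapping blocks. It shows that, when $\sum_j\tau_j$ diverges, even the uniform law of large numbers can fail.

**PROPOSITION 3.** – *Let $h$ be admissible, with $\sum_j\tau_j=\infty$. There is a pair in $\mathfrak C(h)$, with $\mathcal F$ symmetric and uniformly bounded, such that a.s., for every $n$, some $f\in\mathcal F$ satisfies*
$$f(X_1)=\dots=f(X_n)=1,\qquad F_f(0)\ge1-\frac1{2n}.$$
*Moreover, $\Delta_n^+(\gamma)\to\infty$ and $\Delta_n^-(\gamma)\to\infty$ a.s. for every $\gamma\in(0,1]$.*

*Proof.* – Let $P$ be Lebesgue measure on $[0,1)$. For all $j\ge j_0$, take $S_j=[0,1)$, divided into $M_j$ equal intervals, and $a_j=\tau_j$. By Lemma 3, the class
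$$\mathcal F:=\{c+g:\ |c|\le1,\ g\in\mathcal G,\ \sup|g|\le1\}$$
gives a pair in $\mathfrak C(h)$.

The observations are a.s. distinct. Since $\sum_j\tau_j=\infty$, there are disjoint finite sets $J_1,\dots,J_n$ of arbitrarily large indices and numbers $c_j\in[0,\tau_j]$ with $\sum_{j\in J_l}c_j=1$ for each $l$. Let $C_j(x)$ be the cell of the $j$th partition that contains $x$, and put
$$g:=\sum_{l=1}^n\sum_{j\in J_l}c_jI_{C_j(X_l)}.$$
If the indices are large enough, the $n$ inner sums have disjoint supports of total length at most $1/(2n)$. Then $0\le g\le1$, and $f=g$ has the stated properties.

Put $x_n:=n^{1/2-1/\gamma}$, so that $\varepsilon_{n,\gamma}(x_n)=1$ and $x_n\to0$. The definitions of the margins give
$$\hat\delta_n(\gamma;g)\ge1,\qquad \delta_n(\gamma;g)\le2^{1/\gamma}x_n,\qquad \delta_n(\gamma;1-g)\ge1,\qquad \hat\delta_n(\gamma;1-g)=x_n.$$
Since $g$ and $1-g$ belong to $\mathcal F$, both ratios tend to infinity. □
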